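# Certifying Halfspaces with Tsybakov Noise: A Threshold at $\alpha=1/3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of certifying that a given halfspace is optimal in the presence of Tsybakov noise. Diakonikolas, Kontonis, Tzamos and Zarifis introduced this task as a subroutine for learning. In dimension $d$, the known procedures for it draw $\Omega(d)$ samples, as any learner must. We ask whether certifying is easier than learning.

Our main result is that, for their family of well-behaved distributions, $o(d)$ samples suffice exactly when the noise exponent $\alpha$ exceeds $1/3$. For $\alpha\le 1/3$, certification needs as many samples as learning, up to a logarithmic factor in the accuracy $\epsilon$, even under Gaussian marginals. For $\alpha>1/3$, we give an algorithm that uses $O_\epsilon(d^{1-c(\epsilon)})$ samples, where $1/c(\epsilon)=\exp(\mathrm{polylog}(1/\epsilon))$. We show that an exponent of this form is necessary. Both lower bounds are information-theoretic.

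Our algorithm builds a polynomial certificate from vectors that it never learns, and estimates the value of that certificate directly.

## 1 Introduction

### 1.1 Background and Motivation

An origin-centered halfspace is a function $x\mapsto\mathrm{sign}\langle w,x\rangle$ on $\mathbb R^d$. We identify it with its unit normal $w$. The Tsybakov model [MT99, Tsy04] lets an adversary choose the noise rate of each point, provided that rates near $1/2$ are rare.

**Definition 1.1 (Tsybakov Noise).** Let $0<\alpha<1$ and $A>0$. A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ has $(\alpha,A)$-Tsybakov noise with target $w^*$ if $\eta(x)=\Pr[y\ne\mathrm{sign}\langle w^*,x\rangle\mid x]$ satisfies
$$\Pr[\eta(x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all }0<t\le 1/2 .$$

The first non-trivial learning algorithm in this model is due to Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20]. Its main component examines a candidate $w$ and looks for a non-negative weighting $F$ with $\mathbf E[F(x)\,y\langle w,x\rangle]<0$. No such weighting exists when $w=w^*$. This component solves the following decision problem.

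**Definition 1.2 (Certification).** An $\epsilon$-certifier receives a unit vector $w$ and i.i.d. samples from $\mathcal D$. With probability at least $2/3$, it must accept if $w=w^*$ and reject if the angle $\theta(w,w^*)$ is at least $\epsilon$.

The same problem arises when one already has a classifier and wants to know whether retraining could improve it. Measuring its error does not settle this, because the optimal error is unknown. One can learn $w^*$ and compare, at a cost of $\Omega(d)$ samples. We ask:

> *Can a halfspace be certified from too few samples to learn one?*

### 1.2 Our Contributions

We work with the distribution family of [DKTZ20], which contains all isotropic log-concave distributions.

**Definition 1.3 (Well-Behaved Distributions).** Fix positive constants $L,R,U,B,\beta$. An isotropic distribution on $\mathbb R^d$ is well-behaved if each of its two-dimensional projections

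1. has density at least $L$ on the disc of radius $R$ about the origin,
2. has density at most $U$ everywhere, and
3. has norm at least $t$ with probability at most $Be^{-\beta t}$, for all $t>0$.

The algorithm knows $\alpha,A$ and these five constants, but not the marginal. Constants $c,C$ may depend on all seven parameters. The notation $O_\epsilon(\cdot)$ also hides dependence on $\epsilon$, but never on $d$. We assume that $\epsilon$ is below a sufficiently small constant.

**Theorem 1.4 (Sublinear Certification).** *Let $\alpha>1/3$. For well-behaved marginals there is an $\epsilon$-certifier that draws*
$$n=O_\epsilon\big(d^{\,1-\exp(-C\log^6(1/\epsilon))}\big)$$
*samples and runs in time $O_\epsilon(nd)$.*

The condition on $\alpha$ is exact.

**Theorem 1.5 (Certifying Is as Hard as Learning).** *Let $\alpha\le1/3$ and $A\ge5$. Every $\epsilon$-certifier draws $\Omega(d\,\epsilon^{-(2-\alpha)/\alpha})$ samples, even if the marginal is known to be $N(0,I)$.*

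Empirical risk minimization learns $w^*$ to angle $\epsilon/3$ from $O(d\,\epsilon^{-(2-\alpha)/\alpha}\log(1/\epsilon))$ samples [MN06]. So Theorem 1.5 is tight up to the logarithm.

Above the threshold one might hope for $O_\epsilon(\sqrt d)$ samples. We rule out every fixed exponent below $1$, and even the exponent $1-1/\mathrm{polylog}(1/\epsilon)$.

**Theorem 1.6 (Lower Bound on the Exponent).** *There are absolute constants $L,R,U,B,\beta$ for which the following holds. Let $0<\alpha<1$, $A\ge4^{\alpha/(1-\alpha)}$ and $d\ge d_0(\alpha,\epsilon)$. Every $\epsilon$-certifier for well-behaved marginals draws at least*
$$d^{\,1-\exp(-c\log^{2/3}(1/\epsilon))}$$
*samples.*

Finally, sublinearity does not rely on the candidate being exactly optimal. With a worse exponent, one can estimate its angle to $w^*$.

**Theorem 1.7 (Estimating the Angle).** *Let $\alpha>1/3$ and let the marginal be well-behaved. For some $c'(\epsilon)>0$, an algorithm drawing $O_\epsilon(d^{1-c'(\epsilon)})$ samples outputs a vector $\hat w$ such that, for each fixed unit vector $w$,*
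$$\Pr\big[|\langle\hat w,w\rangle-\langle w^*,w\rangle|\le\epsilon\big]\ge2/3 .$$

The vector $\hat w$ may have very large norm, so it does not give a learner.

To our knowledge, these are the first sublinear upper bounds and the first sample lower bounds for certification. They concern growth in $d$, and the constants in $O_\epsilon(\cdot)$ are very large. We leave open the right power of $\log(1/\epsilon)$ between $2/3$ and $6$. We also leave open the best exponent for Gaussian marginals when $\alpha>1/3$, since the instances in Theorem 1.6 are not Gaussian.

### 1.3 Overview of Techniques

With $n\ll d$ samples, the empirical version of $u=\mathbf E[yx]$ is almost all noise. However, it is unbiased and has small variance in each direction. Substituting independent copies of it into $\mathbf E[y\langle u,x\rangle^kx]$ gives another estimate of the same kind. Repeating this yields statistics indexed by rooted trees, and a tree with $N$ vertices costs about $d^{1-1/N}$ samples. We therefore look for a certificate made of small trees.

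Every tree has leaves, and a leaf is a first moment of the labels over a band around the candidate's hyperplane. This is where $1/3$ comes from. A band of width $\delta$ carries signal of order at least $\delta^{1/\alpha}$, while points near the intersection of the two hyperplanes can cancel order $\delta^3$. If $\alpha>1/3$, a thin band gives a vector weakly correlated with $w^*$. If $\alpha\le1/3$, the adversary can cancel the first moment on all slices at once, which gives Theorem 1.5.

Starting from the weak vector, we reweight by a squared Chebyshev polynomial, as in [DKTZ20]. Either one of three explicit polynomials is a certificate, or the reweighted mean improves the correlation. The absence of a certificate also bounds the norm of that mean. This makes the improvement multiplicative, so $\mathrm{polylog}(1/\epsilon)$ rounds suffice and the trees have quasi-polynomial size.

For Theorem 1.6 we hide $m$ directions in a chain. Each direction can be reached only by using the previous one twice, and only the last direction separates the two hypotheses. A useful tree then needs about $2^m$ vertices. A recursion for posterior moments extends this obstruction to all algorithms.

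### 1.4 Related Work

The certifier of [DKTZ20] uses $d^{O(\log^2(1/\epsilon)/\alpha^2)}$ samples. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKK+20] reduced this to $(d/\epsilon)^{O(1/\alpha)}$ under a condition on three-dimensional projections, and to $\mathrm{poly}(d)\,\epsilon^{-O(1/\alpha^2)}$ for log-concave marginals. The strategy of either finding a certificate or improving a correlation is theirs. Our multiplicative update follows the modified perceptron of [BFKV98].

Efficient active learners with $\tilde O(d)\,\mathrm{poly}(1/\epsilon)$ labels are known for $\alpha>1/2$ [ZL21] and for $\alpha>1/3$ [LZ23]. In the latter work of Li and Zhang, $1/3$ is the limit of an analysis of stationary points, and our Lemma 3.3 is a version of their gradient bound. It is not a threshold for polynomial-time learning, by [DKK+20]. We show that it is an information-theoretic threshold for certification.

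Kong and Valiant [KV18] estimate the optimal error in linear and logistic models from sublinearly many samples. Their statistics correspond to paths and give exponents $1-1/N$. A three-vertex tree with exponent $2/3$ appears in [CFHS26]. Lemma 3.6 extends these estimators. Testing whether the labels are exactly a halfspace takes $\tilde\Theta(\sqrt d)$ samples under rotation-invariant marginals [BBBY12, Har19]. In our problem the noise function is unknown under both hypotheses.

Our lower bounds use hidden directions with matched moments, as in [DKS17]. The leave-one-out step in Appendix A.3 is the cavity method of spin glass theory.

## 2 Preliminaries

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. We may assume $R,\beta\le1$. Write $\rho(x)=\mathbf E[y\mid x]$. Definition 1.1 says that $\rho(x)\langle w^*,x\rangle\ge0$ almost surely and that $\Pr[|\rho|\le2t]\le At^{\alpha/(1-\alpha)}$ for $0<t\le1/2$.

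For a unit vector $u$, Definition 1.3 gives
$$\mathbf E|\langle u,x\rangle|^j\le B(j/\beta)^j,\qquad \Pr[|\langle u,x\rangle|\le t]\le 4U\sqrt t+Be^{-\beta/\sqrt t}\le C\sqrt t. \tag{1}$$

**Fact 2.1** ([Tsy04]; [DKTZ20, Lemma 3.3]). *Every measurable $S\subseteq\mathbb R^d$ satisfies $\mathbf E[|\rho|\mathbf 1_S]\ge c\Pr[S]^{1/\alpha}$.*

By (1), at least half the mass of $S$ has $|\langle w^*,x\rangle|\ge c\Pr[S]^2$. Hence there is a constant $c_0>0$ with
$$\mathbf E[y\langle w^*,x\rangle\mathbf 1_S]\ge c_0\Pr[S]^{2+1/\alpha}. \tag{2}$$

We use the orthonormal Hermite polynomials $H_j$. For unit vectors $v,v'$ and $x\sim N(0,I)$,
$$\mathbf E[H_j(\langle v,x\rangle)H_l(\langle v',x\rangle)]=\mathbf 1\{j=l\}\langle v,v'\rangle^j. \tag{3}$$

## 3 Certifying Optimality from Sublinearly Many Samples

In this section $\alpha>1/3$. We first define the quantities that the algorithm can estimate.

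**Definition 3.1 (Trees).** Fix an orthogonal projection $\Pi$ and a finite set of weights $h:\mathbb R^d\to[0,1]$. A tree $T=(h;T_1,\dots,T_j)$ consists of a weight and $j\ge0$ subtrees. Its size is $|T|=1+\sum_i|T_i|$. Its *vector* and its *value* are
$$u_T=\mathbf E\Big[y\,h(x)\prod_{i}\langle u_{T_i},x\rangle\;\Pi x\Big],\qquad \mathrm{val}(T)=\mathbf E\Big[y\,h(x)\prod_{i}\langle u_{T_i},x\rangle\Big].$$

By (1) and Hölder's inequality, $\|u_T\|$ is bounded in terms of $|T|$, independently of $d$.

### 3.1 Existence of a Tree Certificate

Let $w$ be the candidate, $s=\langle w,x\rangle$ and $\Pi=I-ww^\top$. Write $\phi_\delta(t)=\max(0,1-|t|/\delta)$. For widths $\delta_0,\delta$ chosen below, we use the weights
$$h_0=\phi_{\delta_0}(s),\qquad h_1=\frac s\delta\,\mathbf 1\{0<s\le\delta\},\qquad h_2=\Big(1-\frac s\delta\Big)\mathbf 1\{0<s\le\delta\}.$$
Let $\mathbf m(x)$ list the formal monomials of degree at most $2k+1$ in the variables $\langle u_T,x\rangle$ with $|T|\le N$. Define
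$$M_i=\mathbf E\big[y\,h_i(x)\,\mathbf m(x)\mathbf m(x)^\top\big],\qquad i=1,2.$$
The size of these matrices does not depend on $d$. If $w=w^*$, then $\rho\ge0$ where $s>0$, so both are positive semidefinite. The main result of this subsection is a converse.

**Theorem 3.2 (Tree Certificate).** *There are $\delta_0,\delta,\lambda>0$, $k=O(\log^2(1/\epsilon))$ and $N\le\exp(C\log^6(1/\epsilon))$, all independent of $d$ and $\mathcal D$, with the following property. If $\epsilon\le\theta(w,w^*)\le\pi-\epsilon$, then $M_1$ or $M_2$ has an eigenvalue at most $-\lambda$.*

The first lemma supplies a leaf. It is the only place where we use $\alpha>1/3$.

**Lemma 3.3** (cf. [LZ23]). *Let $u$ be a unit vector and $v=w^*-\langle w^*,u\rangle u$, with $\|v\|\ge\sigma>0$. For $\delta=c\,\sigma^{2\alpha/(3\alpha-1)}$ with $c$ small enough,*
$$\mathbf E[y\,\phi_\delta(\langle u,x\rangle)\langle v,x\rangle]\ge c\,\sigma\delta^{1/\alpha}.$$

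*Proof.* Where $|\langle u,x\rangle|\le\delta<|\langle v,x\rangle|$, the signs of $\langle v,x\rangle$ and $\langle w^*,x\rangle$ agree, so $\rho(x)\langle v,x\rangle\ge0$. Since $\delta<R\sigma/4$, this region contains the rectangle
$$|\langle u,x\rangle|\le\delta/2,\qquad R/4\le\langle v,x\rangle/\|v\|\le R/2 .$$
The rectangle has mass at least $LR\delta/4$. By Fact 2.1 it contributes at least $c_1\sigma\delta^{1/\alpha}$, for a constant $c_1>0$.

The rest of the band has $|\langle v,x\rangle|\le\delta$ and mass at most $4U\delta^2/\sigma$. It contributes at least $-4U\delta^3/\sigma$. Our choice of $\delta$ ensures $4U\delta^{3-1/\alpha}\le c_1\sigma^2/2$. ∎

The next lemma adapts the Chebyshev construction of [DKTZ20]. It is proved in Appendix A.1.

**Lemma 3.4.** *Let $k\ge1$, $r=R/4$, $W=800k/\beta$ and $G(t)=W(12t/W)^{2k+2}$. There is a polynomial $F$, the square of a polynomial of degree $k$, such that:*

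1. *$F(t)\ge\frac14e^{c\sqrt k}$ for $t\le-2r$.*
2. *$(t+r)F(t)\le W+G(t)$ and $t\le W+G(t)$ for all real $t$.*
3. *If $\|u\|,\|a\|\le1$, then $\mathbf E\,G(\langle u,x\rangle)$ and $\mathbf E[F(\langle u,x\rangle)G(\langle a,x\rangle)]$ are at most $(1+B)W$.*

We now fix the parameters. Let $\theta=\theta(w,w^*)\in[\epsilon,\pi-\epsilon]$ and $v=\Pi w^*$, so that $\|v\|\ge\epsilon/2$. Apply Lemma 3.3 with $u=w$ and $\sigma=\epsilon/2$. It gives $\delta_0$ and $\kappa\in[\epsilon^C,1]$ such that the leaf vector $g_0=\mathbf E[yh_0\Pi x]$ has $\langle g_0,v\rangle\ge\kappa$. Put $\delta=r\kappa/16$. Choose $k=\lceil C\log^2(1/\epsilon)\rceil$ so that $W$ exceeds a large constant and
$$\tfrac14e^{c\sqrt k}\cdot c_0(Lr\delta)^{2+1/\alpha}\ge W^3. \tag{4}$$
Write $\mu_i(f)=\mathbf E[yh_if]$ and $\mu=\mu_1+\mu_2$.

**Lemma 3.5 (Certificate or Progress).** *Let $u\perp w$ be a unit vector with $\langle u,v\rangle\ge\kappa$. Put $\xi=\langle u,x\rangle$ and*
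$$Z=\mu(F(\xi)),\qquad g=\mu(F(\xi)\Pi x),\qquad a=g/\max(1,\|g\|).$$
*Consider the non-negative polynomials*
$$P_1=F(\xi),\quad P_2=F(\xi)\big(W+G(\langle a,x\rangle)-\langle a,x\rangle\big),\quad P_3=W+G(\xi)-(\xi+r)F(\xi).$$
*Suppose $\mu_i(P_j)\ge-1$ for all $i\in\{1,2\}$ and $j\in\{1,2,3\}$. Then $Z\ge1$. Moreover, for $\tau=r/(8W^2)$, the vector $u'=u+\tau g/Z$ satisfies*
$$\|u'\|\ge\frac12,\qquad \frac{\langle u',v\rangle}{\|u'\|}\ge\Big(1+\frac{\tau r}{16}\Big)\langle u,v\rangle .$$

*Proof.* The hypothesis on $P_1$ gives $Z\ge-2$ and $-1\le\mu_1(P_1)\le Z+1$. Hence $|\mu_1(P_1)|\le Z+3$. The hypotheses on $P_2$ and $P_3$, together with Lemma 3.4(3), give
$$\|g\|\le\langle a,g\rangle+1\le WZ+(B+4)W,\qquad \langle u,g\rangle+rZ\le(B+4)W. \tag{5}$$

Since $\langle w^*,x\rangle=\langle v,x\rangle+s\cos\theta$ and $s(h_1+h_2)=\delta h_1$,
$$\mu\big(F(\xi)\langle w^*,x\rangle\big)=\langle g,v\rangle+\delta\cos\theta\;\mu_1(P_1). \tag{6}$$
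After averaging over $y$, the integrand on the left is non-negative. The rectangle $0<s\le\delta$, $-3r\le\xi\le-2r$ has mass at least $Lr\delta$. By (2), Lemma 3.4(1) and (4), the left side of (6) is at least $W^3$.

Combining this with (5) gives $W^3\le(W+1)Z+(B+4)W+3$. As $W$ is large, $Z\ge W^2/2$. Dividing (5) and (6) by $Z$ now yields
$$\|g\|/Z\le2W,\qquad\langle u,g\rangle/Z\le-r/2,\qquad\langle v,g\rangle/Z\ge-2\delta .$$
Therefore $\|u'\|\ge1-2\tau W\ge1/2$, and
$$\|u'\|^2\le1-\tau r+4\tau^2W^2=1-\frac{\tau r}2,\qquad\langle u',v\rangle\ge\langle u,v\rangle-2\tau\delta\ge\Big(1-\frac{\tau r}8\Big)\langle u,v\rangle .$$
The claim follows from $1/\|u'\|\ge1+\tau r/4$. ∎

*Proof of Theorem 3.2.* Isotropy gives $\kappa\le\|g_0\|\le1$, so $u_0=g_0/\|g_0\|$ has $\langle u_0,v\rangle\ge\kappa$. Starting from $u_0$, replace $u$ by $u'/\|u'\|$ for as long as the hypothesis of Lemma 3.5 holds. Since $\langle u,v\rangle\le1$, this stops after at most $J=O(W^2\log(2/\kappa))=O(\log^5(1/\epsilon))$ steps. At that point $\mu_i(P_j)<-1$ for some $i,j$.

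Suppose $u$ is a linear combination of vectors of trees of size at most $N_0$, with coefficients of $\ell_1$-norm at most $K\ge1$. Expanding $F(\xi)$ writes $g$, and hence $a$, as such a combination with sizes at most $1+2kN_0$. Its coefficient norm is at most $2\|F\|_1K^{2k}$, where $\|F\|_1$ is the sum of the absolute coefficients of $F$. The update divides only by $Z\ge1$ and $\|u'\|\ge1/2$.

By induction, the final $u$ and $a$ have coefficient norm $O_\epsilon(1)$ and involve only trees of size at most
$$N=(2k+1)^{J+1}\le\exp(C\log^6(1/\epsilon)).$$

A non-negative univariate polynomial is a sum of two squares. So $P_j$ is a sum of two squares of fixed polynomials of degree at most $2k+1$ in $\langle u,x\rangle$ and $\langle a,x\rangle$. Thus $P_j=\langle b_1,\mathbf m\rangle^2+\langle b_2,\mathbf m\rangle^2$ with $\|b_1\|^2+\|b_2\|^2\le K'=O_\epsilon(1)$. Since $b_1^\top M_ib_1+b_2^\top M_ib_2<-1$, we may take $\lambda=1/K'$. ∎

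### 3.2 Efficiently Evaluating the Certificate

**Lemma 3.6 (Estimating Trees).** *From $|T|n$ samples, in time $O(|T|nd)$, one can compute unbiased estimates of $u_T$ and $\mathrm{val}(T)$. Their variance in every unit direction is at most*
$$\sigma_T^2=C_{|T|}\,(1+d/n)^{|T|-1}/n .$$

*Proof.* Let $\ell=1+d/n$ and $T=(h;T_1,\dots,T_j)$. By induction, disjoint samples give independent estimates $\hat u_i=u_{T_i}+e_i$ with $\mathbf Ee_i=0$ and $\mathrm{Cov}(e_i)\preceq\sigma_{T_i}^2I$. Note that $d\sigma_{T_i}^2\le C\ell^{|T_i|}$. In this proof $C$ may depend on $|T|$.

Substitute the $\hat u_i$ into Definition 3.1 and average over $n$ fresh samples. The quantity to analyze is
$$Y=\frac1n\sum_{p=1}^n f(x_p,y_p)\prod_i\langle\hat u_i,x_p\rangle ,$$
where $f=yh(x)$, or $f=yh(x)\langle a,\Pi x\rangle$ for a unit vector $a$. It is unbiased by independence.

By (1), $\mathbf E\|x\|^{2q}\le C_qd^q$ for every integer $q\ge1$. Hölder's inequality then gives
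$$\mathbf E\,\mathrm{Var}(Y\mid\hat u)\le\frac1n\,\mathbf E\Big[f^2\prod_i\big(\langle u_{T_i},x\rangle^2+\sigma_{T_i}^2\|x\|^2\big)\Big]\le\frac{C\ell^{|T|-1}}n .$$

Next, $\mathbf E[Y\mid\hat u]=\Lambda(\hat u_1,\dots,\hat u_j)$ for a multilinear form $\Lambda$ bounded by $C$ on unit vectors. Expand it according to the set $S$ of arguments that receive $e_i$. The terms with $S\neq\emptyset$ are centered and uncorrelated. A form in $|S|$ arguments that is bounded by $C$ has squared Frobenius norm at most $C^2d^{|S|-1}$, as one sees by fixing all but one argument to basis vectors. So the term for $S$ has variance at most
$$Cd^{|S|-1}\prod_{i\in S}\sigma_{T_i}^2\le C\ell^{|T|-1}/n .$$
The law of total variance completes the proof. ∎

**Corollary 3.7.** *Fix $N'$ and $\zeta>0$. With $O_{N',\zeta}(d^{1-1/N'})$ samples, one can estimate each of the following to within $\zeta$, with probability at least $1-\zeta$:*

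- *$\mathrm{val}(T)$, and $\langle u_T,a\rangle$ for a fixed unit vector $a$, when $|T|\le N'$;*
- *$\langle u_T,u_{T'}\rangle$, when $|T|+|T'|\le N'$.*

*Proof.* For $n\ge Kd^{1-1/N'}$ with $K\ge1$, we have $(1+d/n)^{N'-1}/n\le2^{N'}/K$. The inner product of independent estimates of $u_T$ and $u_{T'}$ has variance at most
$$C(\sigma_T^2+\sigma_{T'}^2)+d\sigma_T^2\sigma_{T'}^2\le C(1+d/n)^{N'-1}/n,$$
with $C$ depending on $N'$. Take $K$ large and apply Chebyshev's inequality. ∎

> **Algorithm 1: Certifying a Halfspace**
>
> 1. Estimate $\mathbf E[y\langle w,x\rangle]$ to within $c_0/4$. Reject if the estimate is negative.
> 2. Use Corollary 3.7 entrywise to obtain symmetric estimates of $M_1,M_2$ with error at most $\lambda/3$ in operator norm.
> 3. Reject if either estimate has an eigenvalue below $-\lambda/2$. Otherwise accept.

*Proof of Theorem 1.4.* Step 1 takes $O(1)$ samples. The matrices have $O_\epsilon(1)$ entries, and each is the value of a tree of size at most $N'=1+(4k+2)N$. So all estimates are accurate with probability $2/3$ within the stated bounds. Assume that they are.

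If $w=w^*$, then $\mathbf E[y\langle w,x\rangle]\ge c_0$ by (2), and $M_1,M_2\succeq0$. The algorithm accepts. If $\theta(w,w^*)>\pi-\epsilon$, then $\mathbf E[y\langle w,x\rangle]\le\|w+w^*\|-c_0\le-c_0/2$, and Step 1 rejects. For the remaining angles of at least $\epsilon$, it rejects by Theorem 3.2. ∎

### 3.3 Estimating the Angle

*Proof of Theorem 1.7.* We use trees with $\Pi=I$ and the single weight $h=1$. Take $\delta$ from Lemma 3.3 with $\sigma=\epsilon/4$, and let $\gamma\le\sigma$ be the lower bound given there.

By Bernstein's weighted approximation theorem (see [Lub07]), polynomials approximate every continuous compactly supported function arbitrarily well in the norm $\sup_t|f(t)|e^{-\beta|t|/4}$. Also $\mathbf Ee^{\beta|\langle u,x\rangle|/2}\le1+B$ for unit $u$. So there is a polynomial $f$, independent of $d$ and $\mathcal D$, with
$$\mathbf E\big[(f-\phi_\delta)^2(\langle u,x\rangle)\big]\le\gamma^2/4\qquad\text{for all unit }u .$$

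Let $\tau=\gamma/8$ and consider the exact iteration
$$u_0=\frac{\mathbf E[yx]}{\|\mathbf E[yx]\|},\qquad g_j=(I-u_ju_j^\top)\,\mathbf E[yf(\langle u_j,x\rangle)x],\qquad u_{j+1}=\frac{u_j+\tau g_j}{\|u_j+\tau g_j\|}.$$
Isotropy gives $\|g_j\|\le2$, so the last denominator lies in $[1,1+2\tau^2]$. Let $\theta_j=\theta(u_j,w^*)$. By (2), $\|\mathbf E[yx]\|\ge c_0$ and $\theta_0<\pi/2$. For $\theta_j<\pi/2$ there are two cases.

- If $\sin\theta_j\ge\sigma$, Lemma 3.3 gives $\langle g_j,w^*\rangle\ge\gamma/2$. Then $\cos\theta_{j+1}\ge\cos\theta_j+\tau\gamma/2-2\tau^2=\cos\theta_j+\tau\gamma/4$.
- Otherwise $\theta_j\le2\sigma$, and $\theta_{j+1}\le\theta_j+2\tau\le3\sigma$.

Hence $\|u_J-w^*\|\le3\epsilon/4$ for $J=\lceil4/(\tau\gamma)\rceil$.

Unrolling the iteration gives $u_J=\sum_Ta_Tu_T$ over a fixed finite set of trees. The coefficients $a_T$ are computed from the bounded numbers $\langle u_T,u_{T'}\rangle$ by $O_\epsilon(1)$ operations. These are sums, products, and inverse square roots of numbers at least $\min(1,c_0^2)$. So Corollary 3.7 yields estimates $\hat a_T$ of any desired constant accuracy.

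Output $\hat w=\sum_T\hat a_T\hat u_T$, with $\hat u_T$ from Lemma 3.6. For fixed $w$, each $\langle\hat u_T,w\rangle$ has any desired constant accuracy as well. Thus $|\langle\hat w-u_J,w\rangle|\le\epsilon/4$ with probability at least $2/3$. ∎

## 4 Sample Complexity Lower Bounds

In both constructions the candidate is $w=e_1$, the first coordinate $s$ is standard Gaussian, and $\tau=\tan\epsilon$. We describe the distributions for $s>0$ and extend them by the symmetry $(x,y)\mapsto(-x,-y)$. It suffices to give mixtures of instances to accept and instances to reject whose $n$-sample laws are at total variation distance less than $1/3$.

### 4.1 The Case $\alpha\le1/3$

*Proof of Theorem 1.5.* For $t>0$ define
$$r_t(\zeta)=(1-e^{-t^2/2})\,\mathrm{sign}(\zeta+t)+2e^{-t^2/2}\,\mathbf 1\{-t<\zeta<0\}.$$
This function has the sign of $\zeta+t$, and $\frac13\min(1,t^2)\le|r_t|\le2$. For $\zeta\sim N(0,1)$,
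$$\mathbf E[\zeta\,\mathrm{sign}(\zeta+t)]=\frac{2e^{-t^2/2}}{\sqrt{2\pi}},\qquad\mathbf E[\zeta\,\mathbf 1\{-t<\zeta<0\}]=-\frac{1-e^{-t^2/2}}{\sqrt{2\pi}}.$$
Also $|r_t-1|=e^{-t^2/2}$ for $\zeta>-t$, and $|r_t-1|\le2$ otherwise. It follows that
$$\mathbf E[\zeta\,r_t(\zeta)]=0,\qquad\mathbf E\,r_t=\Pr[|\zeta|<t]\ge\tfrac13\min(1,t^2),\qquad\mathrm{Var}(r_t)\le3e^{-t^2/2}. \tag{7}$$

Let $p=(1-\alpha)/\alpha$ and $a(s)=\frac14\min(1,\max(|s|,\tau))^p$. The assumption $\alpha\le1/3$ says that $p\ge2$. For $x=(s,z)\sim N(0,I)$ and a unit vector $v\in\mathbb R^{d-1}$, define the conditional label means
$$\rho_0(x)=a(s)\,\mathbf E\,r_{s/\tau},\qquad\rho_v(x)=a(s)\,r_{s/\tau}(\langle v,z\rangle)\qquad(s>0).$$
The target of $\rho_0$ is $w$. The target of $\rho_v$ is proportional to $(1,\tau v)$, at angle $\epsilon$ from $w$.

Because $p\ge2$, we have $\tau^p(s/\tau)^2\ge|s|^p$ for $|s|\le\tau$. So $|\rho_0|$ and $|\rho_v|$ are at least $\frac1{12}\min(1,|s|)^p$ everywhere. Hence both satisfy
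$$\Pr[|\rho|\le2t]\le(24t)^{1/p}\le5\,t^{\alpha/(1-\alpha)} .$$

Let $\mathcal L_v=(1+y\rho_v)/(1+y\rho_0)$ be the likelihood ratio. By (7), for fixed $s$ the function $\rho_v-\rho_0$ has no Hermite components of degree $0$ or $1$. Since $\rho_0$ depends only on $s$ and $|\rho_0|\le1/4$, (3) gives
$$\mathbf E_0[\mathcal L_v\mathcal L_{v'}]-1=\mathbf E\,\frac{(\rho_v-\rho_0)(\rho_{v'}-\rho_0)}{1-\rho_0^2}\le4\langle v,v'\rangle^2\,\mathbf E\big[a(s)^2e^{-s^2/2\tau^2}\big]\le C\tau^{2p+1}\langle v,v'\rangle^2 .$$

Choose $v$ uniformly at random. For independent $v,v'$, the even moments of $\langle v,v'\rangle$ are at most those of $N(0,1/(d-1))$. The $\chi^2$-divergence of the $n$-sample mixture from the null therefore satisfies
$$1+\chi^2\le\mathbf E\exp\big(Cn\tau^{2p+1}\langle v,v'\rangle^2\big)\le\Big(1-\frac{2Cn\tau^{2p+1}}{d-1}\Big)^{-1/2}.$$
For $n\le c\,d\,\tau^{-(2p+1)}$ we get $\chi^2\le1/9$, so the total variation distance is at most $1/6$. Finally, $2p+1=(2-\alpha)/\alpha$. ∎

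### 4.2 A Chain of Hidden Directions

Call a multi-index $k\in\mathbb Z_{\ge0}^m$ *forbidden* if its last non-zero entry has index $i\ge2$, with $k_i=1$ and $k_{i-1}\le1$. A density on $\mathbb R^m$ is *chained* if its moments $\mathbf E\,z^k$ vanish for all forbidden $k$.

Let $\omega$ be a random tag with a fixed law, and let $p=(p_\omega)$ be a family of densities on $\mathbb R^m$. Given unit vectors $V=(v_1,\dots,v_m)$ in $\mathbb R^D$, an *observation* is $(\omega,x_1,\dots,x_m)$. Here $z\sim p_\omega$, and $x_i$ is $z_iv_i$ plus an independent standard Gaussian vector in $v_i^\perp$. Let $\mathbf P_p^n$ be the law of $n$ observations that share one uniformly random $V$.

The following lemma is proved in Appendix A.3.

**Lemma 4.1 (Indistinguishability).** *Let $m\ge2$. Let $p,p'$ be families of densities that are uniformly bounded, supported in a common bounded set, and uniformly bounded away from zero on a common cube. Suppose each $p_\omega$ is chained and has the same moments as $p'_\omega$ for all $k$ with $k_m\le11$. Then for $n\le D^{1-2^{-m}}$,*
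$$d_{\mathrm{TV}}(\mathbf P^n_p,\mathbf P^n_{p'})\to0\qquad\text{as }D\to\infty .$$

*Proof of Theorem 1.6.* Let $m=\lfloor c\log^{2/3}(1/\epsilon)\rfloor$ and $\gamma=\exp(-20m^{3/2})$. Choose $c$ small enough that
$$4m\epsilon\le\gamma^{2\alpha/(1-\alpha)}. \tag{8}$$
As $\epsilon$ is small, $m$ exceeds any required constant. Let $b$ be the uniform density on $[-1,1]^m$, and let $S(z)=\sum_iz_i$.

**The chain.** Let $\xi_1,\dots,\xi_m$ be independent. For $i<m$, the variable $\xi_i$ is uniform on $[-3m,3m]$ with probability $1/(3m)$, and uniform on $[-1,1]$ otherwise. The variable $\xi_m$ is uniform on $[-1,1]$. Put $q(t)=|t|-\mathbf E|\xi_1|$, and note that $\mathbf E|\xi_1|\le1$. Let $\Phi$ be the density of
$$z_1=m+\xi_1,\qquad z_{i+1}=\xi_{i+1}+q(\xi_i).$$
This map has Jacobian $1$. So $\Phi\le1$, and $\Phi$ is supported in $[-7m,7m]^m$. It has three further properties.

(a) *$\Phi$ is chained.* In a forbidden monomial with last index $i$, averaging over $\xi_i$ replaces $z_i$ by $q(\xi_{i-1})$. The remaining factor is affine in $\xi_{i-1}$, and $\mathbf E\,q(\xi_{i-1})=\mathbf E[\xi_{i-1}q(\xi_{i-1})]=0$.

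(b) *$S\ge0$ on the support of $\Phi$.* Indeed $S=m+\xi_m+\sum_{i<m}(\xi_i+q(\xi_i))$, and each of the $m$ terms after the first is at least $-1$.

(c) *If $z_{<m}\in[-1,1]^{m-1}$ and $z_m$ lies in $I(z_{<m})=q(\xi_{m-1})+[-1,1]$, then $\Phi(z)\ge(18m^2)^{-m}$.* Solving for $\xi$ gives $|\xi_1|\le m+1$ and $|\xi_{i+1}|\le|\xi_i|+2$. So $|\xi_i|\le3m$ for $i<m$, where the density of $\xi_i$ is at least $1/(18m^2)$.

**Hiding a sign change.** Fix $t>0$. For $z_{<m}\in[-1,1]^{m-1}$, define $c_t(z_{<m},\cdot)$ to be a polynomial of degree at most $11$ on $I(z_{<m})$, and zero outside it. Choose the polynomial so that its moments in $z_m$ up to degree $11$ equal those of $2\gamma^2b\,\mathbf 1\{t+S<0\}$. Set $c_t=0$ for all other $z_{<m}$.

Taken about the center of $I(z_{<m})$, these moments have absolute value at most $2\gamma^2(4m)^{11}$. The interval has length $2$, so $|c_t|\le C\gamma^2m^{11}$. By (c), $|c_t|\le\gamma\Phi$ everywhere. Define
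$$\nu=\gamma^2b+\gamma\Phi,\qquad\nu_t=\gamma^2\,\mathrm{sign}(t+S)\,b+\gamma\Phi+c_t .$$
These two functions have the same moments whenever $k_m\le11$. By (b), $\nu_t=-\gamma^2b$ where $t+S<0$, and $\nu_t\ge\gamma^2b$ where $t+S>0$.

**The two hypotheses.** For $0<s\le(m+1)\tau$, the conditional density of $(z,y)$ is proportional to $b/2$ on $y=-1$. On $y=1$ it is proportional to $b/2+\nu$ under the null, and to $b/2+\nu_{s/\tau}$ under the alternative. The normalizing constant is $1+\gamma+\gamma^2$ in both cases.

For $s>(m+1)\tau$, both hypotheses have $y=1$ and $z$ uniform on the cube $[-1,1]^m$ shifted by $-a$ in its first coordinate. We choose $a$ so that $\mathbf E[sz_1]=0$. This gives $0\le a\le C\gamma m\le1/2$.

The conditional label mean has the sign of $s$ under the null, and the sign of $s+\tau S(z)$ under the alternative. In both cases $|\rho|\ge\gamma^2/2$ almost surely, and $|\rho|=1$ outside a band of mass at most $4m\epsilon$. By (8), the Tsybakov condition holds with $A=4^{\alpha/(1-\alpha)}$.

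The variances $\sigma_i^2=\mathbf Ez_i^2=1/3+O(\gamma m^2)$ lie in $[1/4,1]$ and agree under the two hypotheses. Take the tag $\omega=(s,y)$, whose law also agrees. Let $p_\omega$ and $p'_\omega$ be the two conditional densities of $(z_i/\sigma_i)_{i\le m}$. With $D=\lfloor(d-1)/m\rfloor$, form $x=(s,x_1,\dots,x_m)$ from an observation, and pad it to dimension $d$ with independent standard Gaussians.

**Claim 4.2.** *For every $V$ and under both hypotheses, the law of $x$ is well-behaved with absolute constants.*

The claim is checked in Appendix A.2. Under the null the target is $w$. Under the alternative it is proportional to $(1,\tau\sigma_1v_1,\dots,\tau\sigma_mv_m,0)$, whose angle to $w$ has tangent at least $\tau\sqrt m/2\ge\tan\epsilon$.

The densities $b$ and $\Phi$, the uniform density on the shifted cube, and their reflections and mixtures are all chained. Every conditional density of $z$ is uniformly bounded away from zero on $[-1/2,1/2]^m$. So Lemma 4.1 applies. For large $d$, a certifier needs more than $D^{1-2^{-m}}\ge d^{1-2^{1-m}}$ samples. ∎

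## A Omitted Proofs

### A.1 Proof of Lemma 3.4

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of the first kind. It satisfies $|\mathrm{Ch}_k|\le1$ on $[-1,1]$ and $|\mathrm{Ch}_k(t)|\le|2t|^k$ for $|t|\ge1$. Also $\mathrm{Ch}_k(1+t)\ge\frac12(1+\sqrt t)^k$ for $t\ge0$. Set
$$F(t)=\mathrm{Ch}_k\big(1-2(t+r)/W\big)^2 .$$

For $t\le-2r$ we get $F(t)\ge\frac14(1+\sqrt{2r/W})^{2k}\ge\frac14e^{c\sqrt k}$. This is item 1.

For item 2, note that $F\le1$ on $[-r,W-r]$. So both inequalities hold for $t\le W-r$. For all $t$ we have $F(t)\le(4+4|t|/W)^{2k}$. When $t\ge W-r\ge W/2$, this is at most $(12t/W)^{2k}$, and $t\le t+r\le W(12t/W)^2$. Both inequalities follow.

For item 3, let $\xi=\langle u,x\rangle$ with $\|u\|\le1$. By (1), $\mathbf E(12|\xi|/W)^j\le B\,8^{-j}$ for $1\le j\le8k$. Hence
$$\mathbf E\,G(\xi)\le BW,\qquad\mathbf E\,G(\xi)^2\le BW^28^{-4k-4},\qquad\mathbf E\,F(\xi)^2\le(1+B)\,8^{4k}.$$
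The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Claim 4.2

The law of $(s,z)$ is symmetric, so it has mean zero. Forbidden indices have $k_m\le1$, so the conditional densities are chained under both hypotheses. This gives $\mathbf E[z_iz_j]=0$ for $i\ne j$, and $\mathbf E[sz_j]=0$ for $j\ge2$. The choice of $a$ gives $\mathbf E[sz_1]=0$. Hence $x$ is isotropic.

Let $\mathcal U_1,\mathcal U_2,\mathcal U_3$ be the uniform laws on
$$[-\tfrac12,\tfrac12]\times[-1,1]^{m-1},\qquad[-2,2]\times[-1,1]^{m-1},\qquad[-7m,7m]^m .$$
For every $s$, the conditional law of $z$ lies between $\frac18\mathcal U_1$ and $4\,\mathcal U_2+2\gamma(14m)^m\mathcal U_3$. The same comparison holds for the corresponding laws of $x$. These three laws are centered and log-concave. The first two have covariance between $cI$ and $CI$, and the third has covariance at least $I$.

Projections preserve log-concavity. An isotropic log-concave density in the plane is bounded above, is bounded below near the origin, and has exponential tails, all with absolute constants [LV07]. After a linear change of variables, this gives both density bounds, and the tail bound for the $\mathcal U_2$ term.

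The $\mathcal U_3$ term has weight at most $e^{-14m^{3/2}}$, and its non-Gaussian part has norm at most $14m^{3/2}$. So it adds at most $Ce^{-t}$ to the tail at $t$. ∎

### A.3 Proof of Lemma 4.1

Here constants may depend on $m$ and on the families, and $D$ is large. Put
$$\lambda=D^{-1/2^{m+1}},\qquad K=7\cdot2^{m+1},\qquad\mathrm{wt}(k)=\sum_i2^{i-1}k_i ,$$
so that $n\le\lambda^2D$. Write $|k|=\sum_ik_i$, and let $e_i$ be the $i$-th unit multi-index.

Let $\mathcal Q$ be the law of a tag together with independent standard Gaussian vectors $x_1,\dots,x_m$. An observation has density $f(\omega,z)$ with respect to $\mathcal Q$, where $z_i=\langle v_i,x_i\rangle$ and $f$ is $p_\omega$ divided by the standard Gaussian density. Define $f'$ from $p'$ in the same way. Both are bounded.

For a function $g(\omega,z)$, let $\hat g_l^{\,2}$ be the mean over $\omega$ of its squared Hermite coefficient of index $l$. Let $g_V$ denote $g$ as a function of the observation. By (3),
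$$\int g_V\,g_{V'}\,d\mathcal Q=\sum_l\hat g_l^{\,2}\prod_i\langle v_i,v_i'\rangle^{l_i}. \tag{9}$$

A *data set* is a list of at most $n$ observations with a common uniform $V$, each drawn from a specified family. Write $\mathbf E_*$ for the posterior expectation given the data set. Let $V^k=\bigotimes_iv_i^{\otimes k_i}$ and
$$Q(k)=\mathbf E\,\|\mathbf E_*V^k\|^2=\mathbf E\prod_i\langle v_i,v'_i\rangle^{k_i},$$
where $V$ is the true value and $V'$ is a fresh draw from the posterior.

**Step 1: High moments.** Given $V$, the data set has density at most $C^n$ with respect to a law that does not depend on $V$. Under that law, $V'$ is independent of $V$. Concentration on the sphere therefore gives
$$\Pr\big[|\langle v_i,v'_i\rangle|\ge\sqrt\lambda\big]\le2C^ne^{-\lambda D/2}\le e^{-\lambda D/4}.$$
Since $\lambda^{K/2}=D^{-7/2}$,
$$Q(k)\le D^{-3}\qquad\text{whenever }|k|\ge K. \tag{10}$$

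**Step 2: Replacing observations.** Let $g$ be the difference of the bounded densities of two families. Append one observation, from either family, to a data set. By Cauchy–Schwarz and (9), the two resulting laws are at distance
$$\frac12\,\mathbf E\int|\mathbf E_*g_V|\,d\mathcal Q\le\frac12\Big(\sum_l\hat g_l^{\,2}\,Q(l)\Big)^{1/2}.$$
Suppose $Q(l)\le D^{-3}$ for every $l$ with $\hat g_l\ne0$ and every data set from these families. Replacing the observations one at a time then shows that the two $n$-sample laws are within $CnD^{-3/2}=o(1)$.

**Step 3: Smoothing.** For a small constant $a>0$, convolve $p_\omega$ with a smooth kernel of radius $a$, and mix in the standard Gaussian with weight $a$. This changes the moments of degree at most $K$ by $O(a)$, uniformly in $\omega$. Restore them by adding $\chi P_\omega$. Here $\chi\ge0$ is a fixed smooth bump supported in the interior of the common cube, and $P_\omega$ is a polynomial of degree at most $K$. The moment matrix of $\chi$ is invertible, so $P_\omega$ exists and has coefficients $O(a)$.

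For small $a$ the result is a density, and its $f$ satisfies $a\le f\le C$. The gradient $\nabla_zf$ is uniformly bounded and vanishes outside a fixed bounded set. The Hermite coefficients of degree at most $K$ are unchanged. By Steps 1 and 2, the $n$-sample law changes by $o(1)$. From now on we use the smoothed versions of both families.

All monomials in a Hermite polynomial of forbidden index are forbidden. Both original families are chained, since forbidden indices have $k_m\le1$. So the forbidden Hermite coefficients of $f$ and $f'$ vanish up to degree $K$. The coefficient of $\partial_if$ at $l$ is a multiple of the coefficient of $f$ at $l+e_i$. For either family we conclude that
$$|l|<K\ \text{ and }\ \widehat{(\partial_if)}_l\ne0\quad\Longrightarrow\quad\mathrm{wt}(l)\ge\mathrm{wt}(e_i)-1. \tag{11}$$
Indeed, this is trivial for $i=1$. For $i\ge2$, the index $l+e_i$ is not forbidden, so either $l_j\ge1$ for some $j\ge i$, or $l_{i-1}\ge2$.

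**Step 4: Leaving one observation out.** Let observation $j$ have density $f_j$. Let $\mathbf E_*^-$ and $Q^-$ refer to the data set without it, and put $\bar f=\mathbf E_*^-f_j\ge a$. Let $g(\omega,z)$ be bounded, and evaluate it at observation $j$. Bayes' rule gives
$$\mathbf E_*[(g/f_j)V^k]=\mathbf E_*^-[gV^k]/\bar f .$$
Given the other observations, observation $j$ has density $\bar f$ with respect to $\mathcal Q$. So (9) yields
$$\mathbf E\,\big\|\mathbf E_*[(g/f_j)V^k]\big\|^2\le\frac1a\sum_l\hat g_l^{\,2}\,Q^-(k+l). \tag{12}$$

**Step 5: The recursion.** Let $\psi(k)=\max(\lambda^{\mathrm{wt}(k)},D^{-3})$. Let $Z$ be the supremum of $Q(k)/\psi(k)$ over all $k$ and all data sets from the two families. Then $1\le Z\le D^3$. We show that $Z=1$.

The ratio is at most $1$ when $k=0$, and also when $|k|\ge K$ by (10). So fix $k$ with $0<|k|<K$, and an index $i$ with $k_i\ge1$.

For $v$ uniform on the unit sphere of $\mathbb R^D$ and smooth $h$, integration by parts gives
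$$(D-1)\,\mathbf E[v\,h(v)]=\mathbf E[(I-vv^\top)\nabla h(v)].$$
Apply this in the variable $v_i$ to each entry of $V^{k-e_i}\prod_jf_j$. Let $x_{j,i}$ be block $i$ of observation $j$. Put $z_{j,i}=\langle v_i,x_{j,i}\rangle$ and $\ell_j=\partial_if_j/f_j$. Since $V^{k-e_i}$ is homogeneous of degree $k_i-1$ in $v_i$, we obtain, up to the order of tensor factors,
$$(D+k_i-2)\,\mathbf E_*V^k=\mathbf E_*\nabla_{v_i}V^{k-e_i}+\sum_jx_{j,i}\otimes\mathbf E_*[\ell_jV^{k-e_i}]-\sum_j\mathbf E_*[z_{j,i}\ell_jV^k].$$
We bound the expected squared norm of each term on the right.

*First term.* It is a sum of $k_i-1$ reorderings of $I\otimes\mathbf E_*V^{k-2e_i}$, and it vanishes if $k_i=1$. We have $\mathrm{wt}(2e_i)\le2^m$ and $\lambda^{-2^m}=\sqrt D$. So it contributes at most
$$K^2D\,Q(k-2e_i)\le K^2D^{3/2}Z\psi(k).$$

*Second term.* Let $Y_j=\mathbf E_*[\ell_jV^{k-e_i}]$, so that $\|Y_j\|\le C$. Apply (12) with $g=\partial_if_j$ and index $k-e_i$. By (10) and (11), $\mathbf E\|Y_j\|^2\le CZ\psi(k)/\lambda$.

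Let $X$ be the matrix with columns $x_{j,i}$. The term has squared norm at most $\|X\|_{\mathrm{op}}^2\sum_j\|Y_j\|^2$. The density of $X$ is at most $C^n$ times that of a Gaussian matrix, so
$$\Pr\big[\|X\|_{\mathrm{op}}\ge2\sqrt D+t\big]\le C^ne^{-t^2/2}.$$
Splitting at $\|X\|_{\mathrm{op}}=3\sqrt D$ and using $Z\psi(k)\ge D^{-3}$, the term contributes at most
$$CDnZ\psi(k)/\lambda+Cne^{-D/4}\le CD^2\lambda Z\psi(k).$$

*Third term.* Apply (12) with the bounded function $g=z_i\partial_if_j$, and use $\psi(k+l)\le\psi(k)$. The contribution is at most
$$Cn^2Z\psi(k)\le CD^2\lambda^4Z\psi(k).$$

Dividing by $(D+k_i-2)^2$ gives $Q(k)\le C(D^{-1/2}+\lambda)Z\psi(k)\le\frac12Z\psi(k)$. Therefore $Z\le\max(1,Z/2)$, which forces $Z=1$.

**Step 6: Conclusion.** If the Hermite coefficients of $f$ and $f'$ differ at $l$, then $|l|>K$ or $l_m\ge12$. In the first case $Q(l)\le D^{-3}$ by (10). In the second case $\mathrm{wt}(l)\ge3\cdot2^{m+1}$, so $Q(l)\le\psi(l)=D^{-3}$. Step 2 completes the proof. ∎
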